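# Asymptotically Sharp Duality Gaps for Monotone Scaling Invariant Cones of Quadratic Forms on a Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies the worst ratio between the semidefinite relaxation and the true maximum of a quadratic form on a hypercube, when the form ranges over a prescribed class. Megretski showed that this ratio is bounded for matrices which dominate a matrix supported on the edges of a bipartite graph. Here the ratio is estimated for every closed convex cone of real symmetric matrices which contains the positive semidefinite matrices and is invariant under diagonal scalings. For large $h$ it equals $2\log h-\Theta(\log\log h)$, with absolute constants, where $h$ is a packing number of the cone.

It follows that Megretski's theorem extends to a family of graphs if and only if the Lovász numbers of their complements are bounded. For bipartite graphs the best bound on the ratio is shown to be the Grothendieck constant. The formula also gives the leading term of the Grothendieck constant of the random graph $G(n,p)$. This term is $\frac23\log(np)$ whenever $np\to\infty$ and $p$ stays bounded away from one.

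## 1. Introduction

Semidefinite relaxation can overestimate the maximum of a quadratic form on the $n$-dimensional hypercube by a factor of order $\log n$. For some classes of forms the factor is bounded. The two classical examples are the positive semidefinite forms and the bilinear forms. Megretski [9, Theorem 4.5] observed that they can be combined: the factor remains bounded for sums of a positive semidefinite matrix and a zero-diagonal matrix whose graph has no odd cycles. This paper determines how far that observation can be taken.

The natural setting is a closed convex cone of forms which is preserved by rescaling the variables and by adding positive semidefinite forms. The main result is that a single integer $h$ determines the gap of such a cone to leading order. Roughly speaking, $h$ counts the disjoint groups of variables on which the cone contains a strongly negative form. Every such cone contains an example with gap $(2-o(1))\log h$, and a rounding procedure shows that none is substantially worse.

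Two consequences concern graphs. First, for forms supported on the edges of a graph, the gap is at most of order $\log\vartheta$, where $\vartheta$ is the Lovász number of the complement [2]. A matching lower bound was recently disproved [12, 13]. It will be shown that in Megretski's setting, where a positive semidefinite term may be added, the lower bound holds for every graph. Second, for dense random graphs the leading coefficient of the gap, without the added term, was known to lie between $2/3$ and $1$ [12]. It will be shown to equal $2/3$.

Section 2 reviews earlier bounds, introduces the packing number, and states the main theorem. Section 3 treats classes defined by graphs. Section 4 contains the rounding argument and the examples.

### Notation and Terminology

All matrices are real. $\mathbf S^n$ is the space of symmetric $n$-by-$n$ matrices, a prime denotes transposition, and $Q\ge C$ means that $Q-C$ is positive semidefinite. The Euclidean norm is $|x|$, the vector of ones is $\mathbf 1$, and $[n]=\{1,\dots,n\}$. For $S\subset[n]$, $M_S$ is the corresponding principal submatrix of $M$, and $b_S$ is the vector $b$ with its entries outside $S$ replaced by zeros. A *probability vector* has nonnegative entries with sum one. Logarithms are natural, and $c,c_1,\dots$ are positive absolute constants.

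## 2. The Duality Gap of a Class of Quadratic Forms

This section defines the gap of a class and expresses it through a packing number.

### 2.1. Relaxation on a Hypercube

**2.1.1. The Gap.** Call $W\in\mathbf S^n$ *feasible* if $W\ge0$ and $W_{ii}\le1$ for all $i$. As in [9], for $Q\in\mathbf S^n$ put

$$J_+(Q)=\max_{x\in[-1,1]^n}x'Qx,\qquad \hat J_+(Q)=\max_W\operatorname{tr}[QW],\qquad \hat J_-(Q)=\min_W\operatorname{tr}[QW],$$

where $W$ ranges over the feasible matrices. The *gap* $\rho(\mathcal C)$ of a class $\mathcal C\subset\mathbf S^n$ is the least $\rho\geq 0$ such that $\hat J_+\le\rho J_+$ on $\mathcal C$. Since $W=I/2$ is strictly feasible, semidefinite duality gives

$$\hat J_+(Q)=\min\{\operatorname{tr}D:\ D\text{ diagonal},\ D\ge0,\ D\ge Q\}.\tag{1}$$

**2.1.2. Classical Bounds.** The gap of $\mathbf S^n$ is at most $2\log n+O(1)$ [9, 10]. The Nesterov–Ye inequality [11, 14], in the form given in [9, Theorem 4.3], is

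$$J_+\ge\frac2\pi\hat J_++\Bigl(1-\frac2\pi\Bigr)\hat J_-.\tag{2}$$

A symmetric matrix is *even-cyclic* if its diagonal is zero and the graph of its nonzero entries is bipartite. Megretski noted that $\hat J_-\ge-\hat J_+$ whenever $Q$ dominates an even-cyclic matrix. For such $Q$, (2) yields

$$J_+\ge(4/\pi-1)\hat J_+.\tag{3}$$

The Grothendieck inequality will also be needed. For every matrix $M$ and all vectors $f_i,g_j$ in the unit ball of a real Hilbert space,

$$\Bigl|\sum_{i,j}M_{ij}\langle f_i,g_j\rangle\Bigr|\le K_G\max\{\xi'M\eta:\ \xi_i,\eta_j=\pm1\}.\tag{4}$$

Here $K_G$ is the best constant, and $K_G<1.783$ [7]. Analogues for cones of symmetric matrices, with the absolute value of the form as the objective, are studied in [5]. Those constants are bounded independently of the cone, unlike the one-sided gaps considered here.

**2.1.3. Forms Supported on a Graph.** For a graph $G$ on $[n]$, let $\mathcal E_G$ be the space of symmetric matrices which vanish on the diagonal and on all non-edges. The number $\kappa(G)=\rho(\mathcal E_G)$ is the *Grothendieck constant of $G$*. The Lovász number of the complement of $G$ is given by [8, Theorem 6]

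$$\bar\vartheta(G)=\max\{\lambda_{\max}(I-C):\ C\in\mathcal E_G,\ C\le I\}.\tag{5}$$

Alon, Makarychev, Makarychev and Naor [2] proved that $\kappa(G)=O(\log\bar\vartheta(G))$ and asked about lower bounds in terms of $\bar\vartheta$. Alon and Berger [1] showed that $\kappa$ has order $\log n$ for random graphs of fixed density.

The closest recent work is that of Wu and Yang. In [12] they find the leading term $\log n$ of $\kappa$ for the complete graph, and $2\log k$ for complete $k$-partite graphs with large parts. For random graphs of fixed density they obtain lower and upper bounds with leading terms $\frac23\log n$ and $\log n$. In [13] they show that $\kappa(G)$ can remain bounded while $\bar\vartheta(G)\to\infty$.

### 2.2. Admissible Cones

**2.2.1. The Packing Number.** The following definition isolates the properties shared by all matrices which dominate an element of $\mathcal E_G$.

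**Definition 2.1.** *A closed convex cone $\mathcal C\subset\mathbf S^n$ is* admissible *if it contains all positive semidefinite matrices, and $RQR\in\mathcal C$ for every $Q\in\mathcal C$ and every diagonal matrix $R$.*

An admissible cone is monotone: $Q_1\ge Q\in\mathcal C$ implies $Q_1\in\mathcal C$. Its gap will be read off from the rank one perturbations of the identity which it contains.

**Definition 2.2.** *For an admissible cone $\mathcal C$ and $S\subset[n]$, let*

$$B=\{b\in\mathbf R^n:\ I-bb'\in\mathcal C\},\qquad \theta(S)=\sup_{b\in B}|b_S|^2\in[0,\infty].$$

*The* packing number *$h(\mathcal C)$ is the largest integer $h$ for which there are $h$ pairwise disjoint sets $S_1,\dots,S_h\subset[n]$ with $\theta(S_j)\ge h$ for all $j$.*

The function $\theta$ is monotone and subadditive, and $\theta(\emptyset)=0$. Since $B$ contains the unit ball, $1\le h(\mathcal C)\le n$.

**Lemma 2.3.** *Let $\mathcal C$ be admissible and $S\subset[n]$.*

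*(a) For every finite $t$ with $0<t\le\theta(S)$ there is $b\in B$ supported in $S$ with $|b|^2=t$.*

*(b) For every such $t$ there is a probability vector $a$ supported in $S$ with $\operatorname{diag}(a)-t\,aa'\in\mathcal C$.*

*(c) Let $Q\in\mathcal C$, and let $D\ge0$ be diagonal with $Q\le D$. If $\theta(S)<\infty$, then every $r$ supported in $S$ satisfies*

$$r'(D-Q)r\le\theta(S)\,r'Dr.\tag{6}$$

*Proof.* If $b\in B$ and $R$ is a diagonal contraction, then

$$I-(Rb)(Rb)'=R(I-bb')R+(I-R^2)\in\mathcal C.$$

Thus $B$ is preserved by shrinking coordinates. Since $B$ is closed, (a) follows.

For (b), take $b$ from (a) and put $a_i=b_i^2/t$, $R=\operatorname{diag}(b)/\sqrt t$. Then $R(I-bb')R=\operatorname{diag}(a)-t\,aa'$.

For (c), a limiting argument allows one to assume that $D$ is invertible. Replacing $Q$ by $D^{-1/2}QD^{-1/2}$ and $r$ by $D^{1/2}r$ then reduces the claim to $D=I$. Let $N=I-Q\ge0$, and suppose that $r'Nr>0$. The vector $b=Nr/\sqrt{r'Nr}$ satisfies $bb'\le N$ by the Cauchy–Schwarz inequality. Hence $I-bb'\ge Q$, so $b\in B$, and

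$$r'Nr=(b'r)^2\le|b_S|^2|r|^2\le\theta(S)|r|^2.\qquad\square$$

**2.2.2. The Gap Formula.** The main result is proved in Sections 4.1 and 4.2.

**Theorem 2.4.** *There is an absolute constant $c$ such that every admissible cone with $h=h(\mathcal C)\ge3$ satisfies*

$$2\log h-6\log\log h-c\ \le\ \rho(\mathcal C)\ \le\ 2\log h-\log\log h+c.\tag{7}$$

*Moreover, $\rho(\mathcal C)\le2\log(h+1)+7$ for every admissible cone.*

The extreme cases are the positive semidefinite cone, with $h=1$, and $\mathbf S^n$, with $h=n$.

**Example 2.5.** Let $n=ks$, and let $\mathcal C$ consist of the matrices whose $k$ diagonal blocks of size $s$ are positive semidefinite. Then $\theta(S)$ is the number of blocks which meet $S$. A packing requires $h\le k$ and $h^2\le ks$. These conditions also suffice: list the indices cyclically through the blocks and cut the list into runs of length $h$. Hence, as $k\to\infty$ and uniformly in $s$,

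$$\rho(\mathcal C)=\log k+\log\min\{k,s\}-\Theta(\log\log k).$$

**Example 2.6.** Let $\mathcal C$ consist of the matrices all of whose $k$-by-$k$ principal submatrices are positive semidefinite. Then $b\in B$ exactly when $|b_S|\le1$ for all sets of size $k$. Averaging over such sets gives $\theta(S)=\max\{1,|S|/k\}$ for $S\ne\emptyset$. Thus $h=\lfloor\sqrt{n/k}\rfloor$, and $\rho(\mathcal C)\sim\log(n/k)$ as $n/k\to\infty$.

**2.2.3. A Converse to the Nesterov–Ye Criterion.** The proof of (3) rests on comparing $\hat J_-$ with $\hat J_+$. For admissible cones with nonnegative diagonals, such a comparison is necessary for a bounded gap.

**Theorem 2.7.** *Let $\mathcal C$ be an admissible cone whose elements have nonnegative diagonal entries, and let $\theta_*=\theta([n])$. Then $\theta_*-1$ is the least $\tau\ge0$ such that $\hat J_-\ge-\tau\hat J_+$ on $\mathcal C$. Furthermore, $\rho(\mathcal C)\le 2\log(\theta_*+1)+7$, and for $\theta_*\ge3$*

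$$\rho(\mathcal C)\ge\log\theta_*-6\log\log\theta_*-c.$$

*Proof.* Every $b\in B$ has $|b_i|\le1$, so $1\le\theta_*\le n$. If $D$ is optimal in (1), then (6) gives $Q\ge(1-\theta_*)D$. Hence $\hat J_-\ge(1-\theta_*)\hat J_+$. Conversely, the matrix in Lemma 2.3(b) with $t=\theta_*$ has $\hat J_+\le1$, and its form takes the value $1-\theta_*$ at $\mathbf 1$. This identifies $\tau$.

Take $b\in B$ with $|b|^2=\theta_*$. If $k(k+1)\le\theta_*$, collecting coordinates one at a time produces $k$ disjoint sets with $k\le|b_S|^2<k+1$. Therefore

$$\sqrt{\theta_*}-2<h(\mathcal C)\le\theta_*.$$

Theorem 2.4 now gives both bounds, bounded values of $\theta_*$ being absorbed in $c$. $\square$

## 3. Duality Gaps Associated with Graphs

This section applies the gap formula to the class which motivated it.

### 3.1. Subtraction of a Matrix Supported on a Graph

**3.1.1. Arbitrary Graphs.** For a graph $G$ on $[n]$ let

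$$\mathcal C_G=\{Q\in\mathbf S^n:\ Q\ge C\text{ for some }C\in\mathcal E_G\},\qquad\rho(G)=\rho(\mathcal C_G).$$

Clearly $\kappa(G)\le\rho(G)$. Let $h(G)$ be the largest $h$ such that $G$ has $h$ vertex-disjoint induced subgraphs, each with $\bar\vartheta\ge h$.

**Theorem 3.1.** *The cone $\mathcal C_G$ is admissible, and its packing number is $h(G)$. Thus Theorem 2.4 applies to $\rho(G)$ with $h=h(G)$. Uniformly over all graphs, as $\bar\vartheta(G)\to\infty$,*

$$(1-o(1))\log\bar\vartheta(G)\le\rho(G)\le(2+o(1))\log\bar\vartheta(G),\tag{8}$$

*and neither coefficient can be improved. The gap $\rho$ is bounded on a family of graphs if and only if $\bar\vartheta$ is bounded on it.*

*Proof.* Only closedness needs checking for admissibility. Suppose that $C_j+P_j$ converges, with $C_j\in\mathcal E_G$ and $P_j\ge0$. The diagonals of the $P_j$ are bounded, so a subsequence of $(C_j,P_j)$ converges, and the limit of $C_j+P_j$ lies in $\mathcal C_G$.

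A vector $b$ lies in $B$ exactly when $bb'\le I-C$ for some $C\in\mathcal E_G$. If $b$ is supported in $S$, the entries of $C$ outside $S\times S$ can be replaced by zeros. For $N\ge0$, the largest $|b|^2$ with $bb'\le N$ is $\lambda_{\max}(N)$. Hence (5) gives

$$\theta(S)=\bar\vartheta(G[S])\qquad(S\neq\emptyset),$$

where $G[S]$ is the induced subgraph. Theorems 2.4 and 2.7 give the estimates. The cone of Example 2.5 is $\mathcal C_G$ for a complete $k$-partite graph, which has $\bar\vartheta=k$. The choices $s=1$ and $s=k$ attain the two coefficients. $\square$

**3.1.2. The Best Constant for Even-Cyclic Matrices.** For bipartite graphs a polarization argument replaces the constant $4/\pi-1\approx0.273$ in (3) by the optimal one, which exceeds $0.56$.

**Theorem 3.2.** *If $Q\ge C$ for an even-cyclic matrix $C$, then $J_+(Q)\ge\hat J_+(Q)/K_G$. No larger constant is valid in all dimensions.*

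*Proof.* Let $R$ be the diagonal sign matrix of a bipartition of the graph of $C$. Then $RCR=-C$, so $Q+RQR\ge0$. Given sign vectors $\xi,\eta$, put $u=(\xi+\eta)/2$ and $v=(\xi-\eta)/2$. Both $u+Rv$ and $u-Rv$ are sign vectors, and

$$\xi'Q\eta=u'Qu-v'Qv\le u'Qu+v'RQRv=\frac12\sum_\pm(u\pm Rv)'Q(u\pm Rv)\le J_+(Q).$$

Now (4) gives $\hat J_+(Q)\le K_GJ_+(Q)$. For matrices with two zero diagonal blocks the assertion is (4) itself, so the constant is optimal. $\square$

### 3.2. Random Graphs

Let $G(n,p)$ be the graph in which each edge is present independently with probability $p$. For fixed $p$ its Lovász number has order $\sqrt n$, so the upper bound in (8) gives the leading term $\log n$, as in [12]. The packing number is at most $n^{1/3+o(1)}$, and this gives the correct answer.

**Theorem 3.3.** *Fix $p_0<1$. Let $p=p(n)\le p_0$ and $\Delta=np\to\infty$. With probability tending to one, $G=G(n,p)$ satisfies*

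$$\tfrac23\log\Delta-O(\log\log\Delta)\le\kappa(G)\le\rho(G)\le\tfrac23\log\Delta+O(\log\log\Delta).$$

The proof is in Section 4.3. For fixed $p$, the leading term of the lower bound is due to Wu and Yang [12, Theorem 7.3].

## 4. Gaussian Rounding and Matching Examples

This section proves Theorems 2.4 and 3.3.

### 4.1. Clipping at a Random Level

In [9] a Gaussian vector is divided by its largest coordinate. In [2, 3] it is truncated at a fixed level. Its level sets also enter the bound for complete graphs in [12]. Below, the clipping level is raised just until the set of clipped coordinates has a small value of $\theta$.

**4.1.1. Sparse Random Sets.** The following lemma adapts the independent sampling argument used to allocate items among fractionally subadditive valuations; see [4].

**Lemma 4.1.** *Let $\mathcal C$ be admissible and $k=h(\mathcal C)+1$. If $S$ is any random subset of $[n]$ with $\mathbf P(i\in S)\le\epsilon$ for all $i$, then*

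$$\mathbf P(\theta(S)\ge2k)\le8k\epsilon.$$

*Proof.* Suppose not. Conditioned on $\theta(S)\ge2k$, each index then belongs to $S$ with probability less than $1/(8k)$. Draw $S_1,\dots,S_{2k}$ independently from this conditional distribution. By Lemma 2.3(a), choose $b_j\in B$, depending only on $S_j$ and supported in $S_j$, with $|b_j|^2=2k$.

Let $U_j$ consist of the elements of $S_j$ which belong to no other $S_l$. By independence,

$$\mathbf E\,|(b_j)_{S_j\setminus U_j}|^2\le2k\cdot\frac{2k}{8k}=\frac k2.$$

Markov's inequality shows that $|(b_j)_{U_j}|^2\ge k$ with probability at least $1/2$. Hence in some outcome at least $k$ of the disjoint sets $U_j$ have $\theta(U_j)\ge k$. This contradicts the definition of $h(\mathcal C)$. $\square$

**4.1.2. The Upper Bound.**

**Theorem 4.2.** *Let $\mathcal C$ be admissible, $k=h(\mathcal C)+1$, and let $T>0$ solve $Te^{T^2/2}=8k$. Then $\rho(\mathcal C)\le T^2+4$.*

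*Proof.* Since $8k\ge16>2e^2$, one has $T>2$. It suffices to consider $Q\in\mathcal C$ with $\hat J_+(Q)=1$. Let $W$ be an optimal feasible matrix, let $D$ be optimal in (1), and put $N=D-Q\ge0$. Then

$$1=\operatorname{tr}[QW]\le\operatorname{tr}[DW]\le\operatorname{tr}D=1.$$

Thus a centered Gaussian vector $w$ with covariance $W$ satisfies $\mathbf Ew'Dw=1$, and $Nw=0$ almost surely.

Define

$$S(s)=\{i:\ |w_i|>s\},\qquad q=\min\{s\ge T:\ \theta(S(s))<2k\}.$$

The minimum exists because $S(s)$ is piecewise constant, right-continuous, and eventually empty. Let $x_i$ be the point of $[-q,q]$ nearest to $w_i$, and let $r=w-x$. The vector $r$ is supported in $S(q)$. Since $Nw=0$, inequality (6) gives

$$q^2J_+(Q)\ \ge\ x'Qx=x'Dx-r'Nr\ \ge\ x'Dx-2k\,r'Dr.\tag{9}$$

For a standard Gaussian variable $g$ put

$$\alpha=\mathbf E(g^2-T^2)_+,\qquad\beta=\mathbf E(|g|-T)_+^2.$$

Since $q\ge T$, one has $x_i^2\ge w_i^2-(w_i^2-T^2)_+$ and $|r_i|\le(|w_i|-T)_+$. The variance of $w_i$ is at most one, so

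$$\mathbf Ex'Dx\ge1-\alpha,\qquad\mathbf Er'Dr\le\beta.$$

If $q>s\ge T$, then $\theta(S(s))\ge2k$. Lemma 4.1 therefore yields

$$\mathbf Eq^2=T^2+\int_{T^2}^\infty\mathbf P(q^2>t)\,dt\le T^2+8k\int_{T^2}^\infty\mathbf P(g^2>t)\,dt=T^2+8k\alpha.$$

Taking expectations in (9) gives

$$(T^2+8k\alpha)\,J_+(Q)\ge1-\alpha-2k\beta.\tag{10}$$

With $\nu=\sqrt{2/\pi}$,

$$\alpha\le\frac\nu T\int_T^\infty(s^2-T^2)se^{-s^2/2}ds=\frac{2\nu e^{-T^2/2}}T,\qquad
\beta\le\nu e^{-T^2/2}\int_0^\infty u^2e^{-Tu}du=\frac{2\nu e^{-T^2/2}}{T^3}.$$

Hence $8k\alpha\le2$ and $2k\beta\le1/(2T^2)$. Also $\alpha T^2\le4\nu e^{-2}<1/2$, because $T>2$. Substitution in (10) gives

$$\frac1{J_+(Q)}\le\frac{T^2+2}{1-T^{-2}}\le T^2+4.\qquad\square$$

The equation for $T$ reads $T^2=2\log(8k)-\log T^2$, and it implies $T^2\ge\log(8k)$. Substituting this inequality on the right gives the upper bound in (7). Substituting $T^2>4$ instead gives $\rho(\mathcal C)\le2\log k+7$.

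### 4.2. An Example in Every Admissible Cone

Dense subsets of a sphere were used to produce gaps in [9, Theorem 4.8], and quantitative spherical coverings are used in [12, Section 5]. Forms consisting of a positive semidefinite part minus a multiple of the identity appear in [6]. The version needed here keeps that multiple small enough for the form to be transferred into an arbitrary admissible cone.

**4.2.1. A Multiple Covering of the Sphere.**

**Lemma 4.3.** *Let $L$ be sufficiently large, $d=\lceil L^2\rceil$, and $m\ge L^3e^{L/2}$. There are $v_1,\dots,v_m\in\mathbf R^d$ with $|v_j|^2=d$ such that every unit vector $z$ satisfies $v_j'z\ge\sqrt L$ for at least $L^2$ indices $j$.*

*Proof.* Choose the $v_j$ independently and uniformly on the sphere of radius $\sqrt d$. For a fixed unit vector $u$, the density of $v_j'u$ is $\gamma_d(1-s^2/d)^{(d-3)/2}$, where $\gamma_d\to(2\pi)^{-1/2}$. Recall that $\log(1-y)\ge-y-y^2$ for $0\le y\le1/2$. For $s^2\le L+5$, the density is therefore at least

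$$\gamma_d\exp\bigl(-s^2/2-s^4/(2d)\bigr)\ge c_1e^{-L/2}.$$

Integration over $[\sqrt{L+4},\sqrt{L+5}]$ gives

$$\epsilon:=\mathbf P\bigl(v_j'u\ge\sqrt{L+4}\bigr)\ge c_2L^{-1/2}e^{-L/2}.$$

Thus $m\epsilon\ge c_2L^{5/2}\ge2L^2$. By the Chernoff bound, the probability that fewer than $L^2$ indices satisfy $v_j'u\ge\sqrt{L+4}$ is at most $\exp(-c_2L^{5/2}/8)$.

The unit sphere has a $(dL)^{-1/2}$-net with at most $(3\sqrt{dL})^d=\exp(O(L^2\log L))$ points. So some choice of the $v_j$ works for all points $u$ of the net. If $u$ is the net point nearest to $z$, the same indices satisfy

$$v_j'z\ge\sqrt{L+4}-L^{-1/2}\ge\sqrt L.\qquad\square$$

**Lemma 4.4.** *Let $m$ be sufficiently large and $L=2\log m-6\log(2\log m)$. There is $P\in\mathbf S^m$ with $P\ge0$ and $\operatorname{tr}P\le2$ such that $H=P-L^{-2}I$ satisfies*

$$\hat J_+(H)\ge1,\qquad J_+(H)\le\frac1{L-1}.$$

*Proof.* One has $L^3e^{L/2}\le m$. Let $V$ be the matrix with rows $v_j'$ from Lemma 4.3, and put $K=L^{-2}V'V$. The covering property gives $K\ge LI$. Define

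$$P=L^{-4}V(K-I)^{-1}V'\ge0.$$

Then $\operatorname{tr}P=L^{-2}\operatorname{tr}[K(K-I)^{-1}]\le d/(L(L-1))\le2$. Completing the square shows that

$$y'Hy=\max_{z\in\mathbf R^d}\bigl\{|z|^2-L^{-2}|y-Vz|^2\bigr\}.\tag{11}$$

If $z$ is a centered Gaussian vector with covariance $I/d$, then $y=Vz$ has coordinates of unit variance. By (11), $\mathbf Ey'Hy\ge\mathbf E|z|^2=1$. Hence $\hat J_+(H)\ge1$.

If $y\in[-1,1]^m$, the covering property gives $L^{-2}|y-Vz|^2\ge(\sqrt L|z|-1)_+^2$ for every $z$. Therefore

$$y'Hy\le\max_{s\ge0}\bigl\{s^2-(\sqrt Ls-1)_+^2\bigr\}=\frac1{L-1}.\qquad\square$$

**4.2.2. The Lower Bound.** Let $A$ be an $m$-by-$n$ matrix whose rows $a_j'$ are probability vectors with disjoint supports. Then

$$J_+(A'HA)\le J_+(H),\qquad\hat J_+(A'HA)\ge\hat J_+(H).\tag{12}$$

The first inequality holds because $A$ maps $[-1,1]^n$ into $[-1,1]^m$. For the second, let $y$ be a random vector whose second moment matrix is optimal for $H$. Set $w_i=y_j$ on the support of $a_j$, and $w_i=0$ elsewhere. Then $\mathbf Eww'$ is feasible and $Aw=y$.

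**Theorem 4.5.** *If $\mathcal C$ is admissible and $h=h(\mathcal C)$ is sufficiently large, then*

$$\rho(\mathcal C)\ge2\log h-6\log(2\log h)-2.$$

*Proof.* By Lemma 2.3(b), there are probability vectors $a_1,\dots,a_h$ with disjoint supports such that $\operatorname{diag}(a_j)-h\,a_ja_j'\in\mathcal C$. Let $A$ have rows $a_j'$, and take $L,P,H$ from Lemma 4.4 with $m=h$. The matrix

$$Q=A'PA+\frac1{hL^2}\sum_{j=1}^h\bigl(\operatorname{diag}(a_j)-h\,a_ja_j'\bigr)$$

is a sum of elements of $\mathcal C$, so it belongs to $\mathcal C$. Since $\sum_ja_ja_j'=A'A$, one has $Q=A'HA+D$, where $D\ge0$ is diagonal with trace $L^{-2}$. By (12),

$$\hat J_+(Q)\ge1,\qquad J_+(Q)\le\frac1{L-1}+\frac1{L^2}\le\frac1{L-2}.\qquad\square$$

Enlarging $c$ to cover the remaining values of $h$ completes the proof of Theorem 2.4.

### 4.3. The Gap of a Random Graph

In Sections 4.3.1–4.3.3 the assumptions of Theorem 3.3 are in force, and implied constants may depend on $p_0$. Let $M$ be the adjacency matrix of $G$ minus its expectation, and put

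$$\mu(s)=\sqrt{ps\log\Delta}+\log\Delta.$$

**4.3.1. Two Properties of the Graph.**

**Lemma 4.6.** *With probability tending to one, the following hold.*

*(a) Every nonempty set of $s\le n/\Delta^3$ vertices spans fewer than $2s$ edges.*

*(b) For all sets $S,U$ of the same size $s>n/\Delta^3$ and all feasible $W$,*

$$\Bigl|\sum_{i\in S,\,j\in U}M_{ij}W_{ij}\Bigr|\le32\,s\mu(s).$$

*Proof.* For a given $s$, the probability that (a) fails is at most

$$(en/s)^s(esp/4)^{2s}\le(2/\Delta)^s.$$

The sum over $s\ge1$ tends to zero.

For (b), fix $\xi,\eta\in\{-1,0,1\}^n$, each with $s$ nonzero entries. Then $\xi'M\eta$ is a sum of independent centered variables bounded by $2$, with total variance at most $2ps^2$. Bernstein's inequality gives

$$\mathbf P\bigl(|\xi'M\eta|>2s\sqrt{p\lambda}+2\lambda\bigr)\le2e^{-\lambda}.$$

For large $\Delta$ there are at most $(2en/s)^{2s}\le\Delta^{7s}$ such pairs. Take $\lambda=8s\log\Delta$ and sum over all pairs and all $s>n/\Delta^3$. With probability $1-O(1/\Delta)$, every pair satisfies $|\xi'M\eta|\le16s\mu(s)$. Now apply (4) with $K_G<2$. $\square$

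Fix a graph with these two properties.

**4.3.2. The Upper Bound in Theorem 3.3.** Let $\theta$ be the set function of $\mathcal C_G$. First observe that

$$M_U\le\lambda I\quad\Longrightarrow\quad\theta(U)\le1+\frac\lambda{1-p}.\tag{13}$$

Indeed, $X=\lambda I-M_U+(1-p)\mathbf 1\mathbf 1'$ vanishes on the edges of $G[U]$, has diagonal entries $\lambda+1-p$, and satisfies $X\ge(1-p)\mathbf 1\mathbf 1'$. If $bb'\le I-C$ with $C\in\mathcal E_{G[U]}$, and $R=\operatorname{diag}(b)$, then

$$(\lambda+1-p)|b|^2=\operatorname{tr}[(I-C)RXR]\ge b'RXRb\ge(1-p)|b|^4.$$

This proves (13).

Now let $S$ have size $s>n/\Delta^3$. By Lemma 4.6(b) and (1), $M_S\le D$ for some diagonal $D\ge0$ with $\operatorname{tr}D\le32s\mu(s)$. The set $U=\{i\in S:D_{ii}\le64\mu(s)\}$ contains at least half of $S$, and $\theta(U)=O(\mu(s))$ by (13).

Remove $U$ and repeat. After $O(\log\Delta)$ steps at most $n/\Delta^3$ vertices remain. By Lemma 4.6(a), every nonempty subgraph on these vertices has a vertex of degree at most three. They can therefore be partitioned into four independent sets, each of which has $\theta\le1$. Subadditivity gives

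$$\theta(S)=O\bigl(\mu(|S|)\log\Delta\bigr)\qquad\text{for all }S\subset[n].$$

Among $h=h(G)$ disjoint sets, one has size at most $n/h$. Hence

$$h=O\bigl(\sqrt{\Delta/h}\,\log^{3/2}\Delta+\log^2\Delta\bigr),$$

so $h=O(\Delta^{1/3}\log\Delta)$. Theorem 2.4 gives the required bound on $\rho(G)$. $\square$

**4.3.3. The Lower Bound in Theorem 3.3.** This part follows the partition method of [1, 12]. Put

$$m=\lfloor\Delta^{1/3}/\log^2\Delta\rfloor,\qquad s=\lfloor n/m\rfloor.$$

Take $L,P,H$ from Lemma 4.4, so that $L=\frac23\log\Delta-O(\log\log\Delta)$. Since $|P_{jl}|\le(P_{jj}+P_{ll})/2$, one has $\sum_{j,l}|H_{jl}|\le3m$.

Choose disjoint sets $S_1,\dots,S_m$ of size $s$. Let the rows of $A$ be the uniform probability vectors on these sets, and let $Q=A'HA$. Its entries on $S_j\times S_l$ equal $H_{jl}/s^2$. Define $C\in\mathcal E_G$ by $C_{uv}=Q_{uv}/p$ on the edges of $G$. Then $C-Q$ has entries $Q_{uv}M_{uv}/p$ off the diagonal and $-Q_{uu}$ on it.

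Apply Lemma 4.6(b) to each block and use $ps\sim\Delta/m$. For every feasible $W$,

$$|\operatorname{tr}[(C-Q)W]|\le3m\Bigl(\frac{32\mu(s)}{ps}+\frac1s\Bigr)=O\Bigl(\sqrt{\frac{m^3\log\Delta}\Delta}\Bigr)=O(\log^{-5/2}\Delta).$$

For large $\Delta$ this is at most $L^{-2}$. The estimate applies in particular to $W=xx'$ with $x\in[-1,1]^n$. By (12) and Lemma 4.4,

$$\hat J_+(C)\ge1-L^{-2},\qquad J_+(C)\le\frac1{L-2}.$$

Thus $\kappa(G)\ge L-3$. $\square$

**4.3.4. Discussion.** The positive semidefinite term in Megretski's formulation costs nothing over the family of bipartite graphs, by Theorem 3.2. For general graphs it changes the answer completely. On the graphs of [13], both $\mathcal E_G$ and the positive semidefinite cone have bounded gaps, while by Theorem 3.1 the gap of their sum tends to infinity. The same graphs show that the lower bound in (8) fails without that term.

Two questions remain open. The coefficient of $\log\log h$ in (7) has only been located between $1$ and $6$. Also, no efficient method of estimating $h(G)$ is given here beyond the inequalities $\sqrt{\bar\vartheta(G)}-2<h(G)\le\bar\vartheta(G)$, which determine a large gap $\rho(G)$ within a factor $2+o(1)$.
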